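\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A\arabic{lemmaA}}
\newtheorem{propositionA}[lemmaA]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Stab}{S^{\mathrm{tab}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vecop}{vec}

\title{A Net-Change Law for the Kronecker Delta Rule:\\
Quadratic Capacity under Arbitrary Revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that interference in the Kronecker Delta Rule, the memory update of
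KronLSTM, does not accumulate with context length. Let a $d\times d$ memory
process any fixed sequence of up to $e^{\kappa d}$ writes, repetitions,
revisions and erasures of $n\le\kappa d^2$ key--value pairs with random
embeddings, where $\kappa$ is a small constant. Up to a second-order term, the
error of a read-out equals the crosstalk of the \emph{net change} of the stored
table since that pair was last written. Consequently, perfect recall after every
such sequence has the sharp threshold $d^2=8n\log n$, and a second reading lowers
it to $d^2=4n\log n$. The same rule maintains a dictionary of order $d^2/\log d$
entries whose values are overwritten without access to their predecessors. This
matches a recent oracle-assisted memory, while the ordinary delta rule is limited
to $O(d)$ entries. Among rotation-equivariant linear memories with spectrum in
$(-1,1]$, only the Kronecker Delta Rule recalls more than $2d$ pairs under
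arbitrary repetition. We also give length-independent bounds for nonrandom
embeddings and adversarial contexts.
\end{abstract}

\section{Introduction}

\textbf{Linear attention} stores its context in a matrix of fixed size
\cite{kath,schlag}. How much a $d\times d$ matrix can hold is well understood
when the facts are given once and never change. For $n$ pairs with Gaussian
embeddings, some matrix recalls all of them above the threshold $d^2=2n\log n$,
and none does below it. The Hebbian sum of outer products succeeds above
$d^2=8n\log n$ \cite{barnfield}.

\textbf{Long contexts repeat and revise their facts.} A Hebbian memory counts
repetitions, so one frequent fact can drown all others. The delta rule
\cite{schlag,yang24,yang25} avoids this, but its updates erode facts that are not
being edited. Hu et al.\ \cite{hu} proved that it retains only $O(d)$ facts at a
fixed margin, and that it loses untouched facts even if every edit is rolled
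back. They recover a capacity of order $d^2/\log d$ with an idealized memory to
which an oracle supplies each superseded value. This raises the question whether
a recurrence that is linear in its state can keep the quadratic capacity of a
static memory, with dense embeddings and no oracle, while the context is being
edited.

\textbf{The Kronecker Delta Rule} of Hartl et al.\ \cite{hartl} is a natural
candidate. It corrects the single number $v^\top Sk$, and its authors explain the
long-context results of KronLSTM by reduced interference. Their theory treats
single updates, orthonormal embeddings, fixed consistent targets and i.i.d.\
streams. It does not say what can be recalled after a general context. An edit
disturbs every other pair by about $1/d$. If these disturbances added up like
noise, the memory would fail after about $d^2$ edits. We show that they cancel,
in whatever order the edits arrive.

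The paper makes four contributions.
\begin{itemize}
\item \textbf{(i) A net-change law} gives the leading interference term after an
arbitrary, exponentially long context (Theorem~\ref{thm:law}).
\item \textbf{(ii) Worst-case bounds} cover nonrandom embeddings and adversarial
contexts of any length (Theorem~\ref{thm:worst}).
\item \textbf{(iii) Recall capacity} under revision is determined with its sharp
constant, and the capacity of the oracle memory is matched up to a constant
factor without an oracle (Theorems~\ref{thm:sharp} and~\ref{thm:dict}).
\item \textbf{(iv) Uniqueness:} within the equivariant linear memories,
superlinear capacity under repetition characterizes the Kronecker Delta Rule
(Theorem~\ref{thm:unique}).
\end{itemize}

\section{Interference in Long Contexts}

Subsection~\ref{sec:law} treats random embeddings, and
Subsection~\ref{sec:worst} treats the worst case.

\subsection{The net-change law}\label{sec:law}

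\paragraph{Facts and histories.}
Every key token and every value token has an embedding in $\R^d$. Unless stated
otherwise, the embeddings are independent and uniform on the unit sphere. A
\emph{pair} $p$ consists of a key token and a value token, with embeddings
$k_p,v_p$ and feature $a_p=k_p\otimes v_p$. We fix $n$ distinct pairs, called
\emph{facts} and numbered $1,\dots,n$. Each token belongs to at least one and at
most $\Delta$ facts, where $\Delta$ is a constant. The case $\Delta=1$ is the
usual model of independent associations. Throughout, $\kappa$ and $C$ denote
sufficiently small and sufficiently large positive constants that depend only on
$\Delta$.

A \emph{history} is a sequence $(i_t,c_t)_{t=1}^T$ of facts $i_t$ and targets
$c_t\in[0,1]$. Target $1$ writes a fact and target $0$ erases it. From $S_0=0$,
the Kronecker Delta Rule with unit step computes
\begin{equation}\label{eq:rule}
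S_t=S_{t-1}-\big(v_{i_t}^\top S_{t-1}k_{i_t}-c_t\big)\,v_{i_t}k_{i_t}^\top .
\end{equation}
Let $\tau_p(t)$ be the last step up to $t$ that addresses $p$, or $0$ if there is
none. The \emph{table} holds the latest targets, $w_p(t)=c_{\tau_p(t)}$ with
$c_0=0$. The \emph{score} $y_p=v_p^\top S_Tk_p$ should reproduce $w_p(T)$. Put
\[
\Stab=\sum_{j=1}^n w_j(T)\,v_jk_j^\top,
\qquad
\eps=\max\big\{\sqrt n/d,\ d^{-1/3}\big\}.
\]
Thus $\Stab$ is the Hebbian memory of the final table, and it does not depend on
how that table arose. We call a history \emph{admissible} if it is fixed
independently of the embeddings and if
\[
T\le e^{\kappa d}\qquad\text{or}\qquad n\le\kappa\, d^{3/2}/\log d .
\]
Order, frequencies and targets are unrestricted. In the second case so is the
length.

\begin{theorem}[Net-change law]\label{thm:law}
Let $\eps\le\kappa$ and let the history be admissible. For a pair $p$, define
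$R_p$ by
\begin{equation}\label{eq:law}
y_p=w_p(T)+\sum_{j=1}^n\ip{k_p}{k_j}\ip{v_p}{v_j}
\big(w_j(T)-w_j(\tau_p(T))\big)+R_p .
\end{equation}
For $1\le u\le d^{1/4}$, with probability at least $1-e^{-u}$,
\[
|y_p-w_p(T)|\le C\eps\sqrt u
\qquad\text{and}\qquad
|R_p|\le C\eps^2\sqrt u .
\]
Moreover $\EXP\big[1_{\cG}\norm{S_T-\Stab}_F^2\big]\le C\eps^2n$ for an event
$\cG$ that depends only on the embeddings and has probability at least
$1-e^{-d^{1/3}}$.
\end{theorem}

The proof is in Appendix~\ref{app:law}. None of the bounds contains $T$. To
leading order, repetitions and reverted edits have no effect on an untouched
fact. The memory therefore holds a constant fraction of $d^2$ freely rewritable
numbers, each with a small error. Appendix~\ref{app:law} also extends the theorem
to step sizes and scalar forget gates in $[0,1]$.

\paragraph{Idea of the proof.}
Let $E$ be the Gram matrix of $a_1,\dots,a_n$ with its diagonal removed. The
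error of a score expands into products of entries of $E$ along walks. The history
enters only through a coefficient in $[-1,1]$ attached to each walk. Taking
absolute values fails once $n\gg d$. However, all mixed moments of the entries of
$E$ are nonnegative. Even moments can thus only grow when every coefficient is
replaced by $1$. This removes the history and leaves powers of $E$, whose norm
is $O(\eps)$.

\subsection{Arbitrary embeddings and adversarial histories}\label{sec:worst}

Learned embeddings need not be independent of the text. In the next theorem the
history may depend on them and may have any length. Put
\[
\ell=\lceil\log_2 3n\rceil,\qquad \theta=11\,\ell\,\norm{E}.
\]

\begin{theorem}[Worst-case memory bounds]\label{thm:worst}
For arbitrary unit embeddings with $\theta\le1/4$, every history satisfies the
following.
\begin{itemize}
\item[(i)] If at most $K$ steps change the table, then
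$\norm{S_T-\Stab}_F\le2\theta\sqrt K$.
\item[(ii)] In all cases, $\norm{S_T}_F\le3\sqrt n\,e^{4n\theta^2}$.
\end{itemize}
Conversely, for random embeddings with $\Delta=1$ and $d\le n\le\kappa d^2$:
\begin{itemize}
\item[(iii)] With probability tending to $1$ as $d\to\infty$, some history
reaches $\norm{S_T}_F\ge e^{\kappa n/d}/(5\sqrt n)$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) are proved in Appendix~\ref{app:dyn}, and part (iii) in
Appendix~\ref{app:law}. If every fact keeps its target, then $K\le n$, so
repetition in any order moves the memory at most $2\theta\sqrt n$ from $\Stab$.
Revisions tailored to the embeddings can make it exponentially large. The
cancellation in Theorem~\ref{thm:law} is therefore not a consequence of
non-expansiveness and good conditioning alone.

\section{Recall Capacity}

The three theorems of this section are proved in Appendix~\ref{app:cap}.

\subsection{Sharp thresholds}

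Let the targets lie in $\{0,1\}$, and call $p$ \emph{live} if $w_p(T)=1$.
\emph{Perfect recall} means that $y_p>y_{p'}$ whenever $p$ is live and $p'$ is a
non-live pair with the same key. The usual read-out $S_Tk$ then ranks the current
values of each key above all others, including erased ones. A history is
\emph{settled} if $w(\tau_p(T))=w(T)$ for every live $p$. Reading a list of facts
twice is an example.

\begin{theorem}[Recall thresholds]\label{thm:sharp}
Let $d\to\infty$ with $d^2/(n\log n)\to\gamma\in(0,\infty)$. The following hold
with probability tending to $1$, uniformly in the choice of the admissible
history.
\begin{itemize}
\item[(i)] If $\gamma>8$, any history gives perfect recall. If $\gamma<8$ and
$\Delta=1$, writing each fact once does not.
\item[(ii)] If $\gamma>4$, any settled history gives perfect recall. If
$\gamma<4$ and $\Delta=1$, any history that ends with all facts live fails to do
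so.
\end{itemize}
\end{theorem}

Exponentially many repetitions, erasures and rewrites thus cost no capacity
relative to a single pass. A second reading doubles the capacity, and no further
rehearsal improves it. For a Hebbian memory, a second reading leaves all rankings
unchanged.

\subsection{Overwriting without the old value}

Erasing a pair requires naming its value. This can be avoided by placing the
value in the targets. Consider $N$ dictionary keys and an alphabet of $V\ge2$
values. Let $r=2\lceil4\log(NV)\rceil$, and fix $V$ words in $\{0,1\}^r$ at
pairwise Hamming distance at least $r/4$. Give each dictionary key $r$ facts of
its own, with independent embeddings. To assign a value to a key, apply
\eqref{eq:rule} to these $r$ facts with the bits of the codeword as targets. To
look up a key, return the codeword nearest in $\ell_1$ to its $r$ scores.

\begin{theorem}[Rewritable dictionary]\label{thm:dict}
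Let $d\ge C$, $V\le\exp(d^{1/4})$ and $N\log(NV)\le\kappa d^2$. After any fixed
sequence of at most $e^{\kappa d}$ assignments, with probability at least
$1-(NV)^{-7}$, every assigned key returns its latest value.
\end{theorem}

Each key may run through arbitrarily many values. Only the keys that occur count
towards $N$, so they may come from a vocabulary of any size. For $V\ge N$ the
memory holds a constant number of bits per matrix entry. The capacity
$d^2/\log(dV)$ is the one proved in \cite{hu} for the oracle memory. The price of
removing the oracle is $r$ updates per assignment and $r$ bilinear scores per
lookup. The recurrence is still \eqref{eq:rule}, so the chunkwise-parallel
algorithm of \cite{hartl} applies.

\subsection{Uniqueness of the rule}

A \emph{linear memory} starts at $0$ and processes unit vectors $(k,v)$ by
$S\leftarrow L_{k,v}(S)+B_{k,v}$, where $L_{k,v}$ is linear and
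$v^\top B_{k,v}k>0$. It is \emph{equivariant} if the update commutes with
$(k,v,S)\mapsto(Qk,Pv,PSQ^\top)$ for all orthogonal $P,Q$. Linear attention, its
decayed form, DeltaNet and Gated DeltaNet are examples when their gates are
constant. Let $\Delta=1$. A \emph{text} is a fixed finite sequence in which each
of the $n$ facts occurs at least once. All facts count as live.

\begin{theorem}[Uniqueness]\label{thm:unique}
Let $d\ge3$, and consider an equivariant linear memory whose maps $L_{k,v}$ have
their eigenvalues in $(-1,1]$.
\begin{itemize}
\item[(i)] Suppose it is a Kronecker Delta Rule
$S\leftarrow S-\beta(v^\top Sk-c)vk^\top$ with $\beta\in(0,2)$ and $c>0$. If
$\eps^2\log d\le\kappa\min(\beta,2-\beta)^4$, then each text, of any length,
gives perfect recall with probability at least $1-1/d$.
\item[(ii)] Otherwise, for every $n>2d$, some text gives perfect recall with
probability at most $4/5$.
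\end{itemize}
\end{theorem}

\section{Conclusion}

To leading order, the interference in a Kronecker delta memory is determined by
what has changed, and the number of tokens that have passed plays no role. The
rule keeps the quadratic capacity of a static memory under repetition and
revision. Within the class of Theorem~\ref{thm:unique} it is the only rule that
does so.

The results concern a single memory. The capacity theorems assume isotropic
embeddings, and they cover neither channel-wise forget gates nor gates computed
from the embeddings. The constants $\kappa$ and $C$ are not optimized. We could
remove the restriction $T\le e^{\kappa d}$ from Theorem~\ref{thm:law} only for
$n\le\kappa d^{3/2}/\log d$. Whether it can be removed up to $n=\kappa d^2$
remains open.

\subsection*{AI use statement}
This manuscript and its proofs were produced by an AI system. They have not been
refereed or machine-checked.

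\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Notation Table}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Definition & Symbol\\
\midrule
matrix with rows $a_1^\top,\dots,a_n^\top$ & $A\in\R^{n\times d^2}$\\
Gram matrix & $G=AA^\top=I+E$\\
overlaps of a pair with the other facts &
$g_p\in\R^n$, $\ g_{p,j}=\ip{a_p}{a_j}\,1_{j\ne p}$\\
table and scores of the facts & $w(t),\ y\in\R^n$\\
path & $f:\{0,\dots,T\}\to\R^n$ with $f(0)=0$\\
sample-and-hold operator & $(Hf)_i(t)=f_i(\tau_i(t))$\\
action of $E$ on a path & $(Ef)(t)=Ef(t)$\\
all-ones vector, indicator vector of $B$ & $\one,\ \one_B$\\
Euclidean or operator norm, Frobenius norm & $\norm{\cdot},\ \norm{\cdot}_F$\\
moments of $\norm{E}$ & $\mu_q=(\EXP\norm{E}^q)^{1/q}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}

\subsection{Capacity of matrix memories}
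Nichani et al.\ \cite{nichani} proved that a Hebbian memory recalls $d^2$ pairs
up to logarithmic factors; see also \cite{guo}. Barnfield et al.\
\cite{barnfield} proved the optimal constant $2$ and the sufficiency of $8$ for
the Hebbian memory, and they note that $8$ cannot be improved for it. Both
constants are also predicted in \cite{gior}. These results concern a static set
of pairs. The extreme-value computation behind our constant $8$ is the same. What
is new in Theorem~\ref{thm:sharp} is its validity for a recurrent memory after
any admissible history, and the threshold $4$. The benefit of a second reading
was studied from a different angle in \cite{arora}.

\subsection{Revision in the delta-rule family}
Rule \eqref{eq:rule}, its one-step interference formula and the view of it as an
editable table are due to Hartl et al.\ \cite{hartl}. The closest work on
revision is \cite{hu}, whose oracle memory equals the Hebbian memory of the
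current dictionary by construction. Theorem~\ref{thm:law} shows that
\eqref{eq:rule} approximates $\Stab$ by itself. Retention limits for delta-rule
heads appear in \cite{howlong}, and the propagation of read errors in a
rewritable memory is studied in \cite{misread}. With one-hot addresses, a
rewritable table is elementary. The difficulty treated here comes from dense
embeddings, for which every update touches every fact and updates do not commute.

\subsection{Projection methods and analytic tools}
Rule \eqref{eq:rule} is Kaczmarz's method with changing right-hand sides, or
equivalently Gauss--Seidel iteration on $G$. Meshulam \cite{meshulam} proved that
orbits of projections onto finitely many affine subspaces are bounded. The
classical condition for chaotic relaxation \cite{chazan}, which also allows
delays, is that the matrix $(|E_{ij}|)$ has spectral radius below $1$. In our
model this confines $n$ to $O(d)$. For cyclic orders, a logarithmic loss arises
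from triangular truncation \cite{kp,oswald}. Lemma~\ref{lem:hold} obtains the
same loss for all orders. It adapts the dyadic argument of the variational
Rademacher--Menshov inequality \cite{lewko} to a jump quasi-norm of the kind
studied in \cite{msz}. Lemma~\ref{lem:major} combines the Hardy--Littlewood
majorant principle \cite{hl} with the positivity behind Griffiths' first
inequality \cite{ginibre}. Spectral bounds for independent product vectors are
known \cite{ahh,alpt}, and Lemma~\ref{lem:gram} is the version with shared tokens
that we need.

\section{Coefficient Dynamics and Worst-Case Bounds}\label{app:dyn}

\subsection{Setup}

Everything in this section is deterministic.

\begin{lemmaA}[Coefficient recursion]\label{lem:rec}
There is a path $x$ with $\vecop S_t=A^\top x(t)$ and
\begin{equation}\label{eq:rec}
x=w-HEx,\qquad y-w(T)=\big((I-H)Ex\big)(T).
\end{equation}
Moreover $\norm{S_t}_F^2\le t$.
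\end{lemmaA}

\begin{proof}
Step $t$ adds a multiple of $a_i$, where $i=i_t$. It changes only the coefficient
$x_i$, to $c_t-(Ex)_i$. As $E_{ii}=0$, the number $(Ex)_i$ is the same before and
after the step. This gives the first identity. The second follows from
$y=x(T)+Ex(T)$. Finally, a step projects $\vecop S$ onto $a_i^\perp$ and adds
$c_ta_i$, so the squared norm grows by at most $1$.
\end{proof}

A \emph{jump} of a path $f$ is a time $t$ with $f(t)\ne f(t-1)$. Let
$\norm f_\infty=\max_t\norm{f(t)}$ and
\begin{align*}
[f]&=\sup_{M\in\mathbb N,\,M\ge1}\sqrt M\,\min\big\{\norm{f-h}_\infty:
h\text{ a path with fewer than }M\text{ jumps}\big\},\\
\var(f)&=\max_{t_0<t_1<\cdots}\Big(\sum\nolimits_l
\norm{f(t_l)-f(t_{l-1})}^2\Big)^{1/2}.
\end{align*}
Then $\norm f_\infty\le[f]<\infty$ and $[Ef]\le\norm E\,[f]$, and $\var$ obeys
the triangle inequality. Given $\lambda>0$, copy $f$ whenever it has moved by
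more than $\lambda$ since the last copy. This \emph{greedy approximation} stays
within $\lambda$ of $f$. For $f\ne0$ it has fewer than $\var(f)^2/\lambda^2$
jumps. In particular $[f]\le\var(f)$.

\subsection{Two lemmas on sample-and-hold}

\begin{lemmaA}[Logarithmic loss]\label{lem:hold}
For every history and every path, $[Hf]\le11\,\ell\,[f]$.
\end{lemmaA}

\begin{proof}
Let $[f]=1$. For $j\ge0$ choose a path $h_j$ with fewer than $4^j$ jumps and
$\norm{f-h_j}_\infty\le2^{-j}$. The path $b_j=h_{j+1}-h_j$ takes successive
values $z_0=0,z_1,\dots,z_J$, with $J<5\cdot4^j$ and
$\norm{z_l}\le\frac32 2^{-j}$. Since $\tau_i$ is nondecreasing, $(Hb_j)_i$ runs
through a subsequence of $(z_{l,i})_l$. Its squared increments along any
partition therefore sum to at most $4\sum_lz_{l,i}^2$. Summing over $i$ gives
$\var(Hb_j)^2\le45$.

Fix $M\ge1$, and let $j\ge0$ be maximal with $n(4^j-1)\le M/2$. Then
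$2^{-j}<\sqrt{8n/M}$. Decompose
\[
Hf=Hh_j+\sum_{l=j}^{j+\ell-1}Hb_l+H(f-h_{j+\ell}).
\]
The first term has at most $n(4^j-1)\le M/2$ jumps, because each coordinate jumps
at most as often as $h_j$. The second has variation at most $7\ell$, so its
greedy approximation with $\lambda=10\ell/\sqrt M$ has fewer than $M/2$ jumps.
Each coordinate of the third is at most $2^{-j-\ell}$ in absolute value, so its
norm is at most $\sqrt n\,2^{-j-\ell}\le1/\sqrt M$. Hence $Hf$ is within
$11\ell/\sqrt M$ of a path with fewer than $M$ jumps.
\end{proof}

Iterating gives
\begin{equation}\label{eq:iter}
\norm{(HE)^mf}_\infty\le\theta^m[f].
\end{equation}
For $\theta<1$ it follows from \eqref{eq:rec} that $x=\sum_{m\ge0}(-HE)^mw$.

\begin{lemmaA}[High orders]\label{lem:deep}
If $\theta\le1/4$, then
$\norm{(HE)^mw}_\infty\le2^{-m}\sqrt n\,e^{4n\theta^2}$ for all $m\ge0$.
\end{lemmaA}

\begin{proof}
The vector $((HE)^mw)(t)$ depends on $w$ only at the end points of chains
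$t'_0=t$, $t'_{l+1}=\tau_{j_l}(t'_l)$ with $m$ steps. We count the end points
$s\ge1$. Given such a chain ending at $s$, put $t_0=t$, and let $t_{l+1}$ be the
smallest of the times $\tau_j(t_l)$ that is at least $s$. It exists because $t_l$
is one of these times.

By induction, $s\le t_l\le t'_l$. Indeed, either $t'_{l+1}\ge t_l\ge t_{l+1}$, or
$t'_{l+1}<t_l\le t'_l$ and then $t'_{l+1}=\tau_{j_l}(t_l)\ge t_{l+1}$. Thus
$t_m=s$. Now $t_{l+1}$ is the $r_l$-th largest of the times $\tau_j(t_l)$, where
$r_l$ is the number of distinct facts in steps $s,\dots,t_l$. The sequence
$n\ge r_0\ge\dots\ge r_{m-1}\ge1$ therefore determines $s$. So there are at most
$J=\binom{n+m-1}{m}$ end points.

Holding $w$ constant between them gives a path with at most $J$ jumps and
variation at most $\sqrt{nJ}$. By \eqref{eq:iter},
$\norm{((HE)^mw)(t)}\le\theta^m\sqrt{nJ}$. The claim follows from
$J(4\theta^2)^m\le(1-4\theta^2)^{-n}\le e^{8n\theta^2}$.
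\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}\,(i) and (ii)}

Each coordinate of $w$ lies in $[0,1]$, and the coordinates change $K$ times in
total at most. Hence $[w]\le\var(w)\le\sqrt K$, and \eqref{eq:iter} gives
$\norm{x(T)-w(T)}\le\frac43\theta\sqrt K$. Summing Lemma~\ref{lem:deep} over $m$
gives $\norm{x(T)}\le2\sqrt n\,e^{4n\theta^2}$. Both claims follow because
$\norm A\le\sqrt{1+\norm E}\le3/2$. \qed

\paragraph{Remark.}
The argument does not use the symmetry of $E$. Let $E$ be any matrix with zero
diagonal and $\theta\le1/4$. Run Gauss--Seidel on $(I+E)x=b$ from $0$, in any
order that visits every coordinate. Then $w(T)=b$ and $\var(w)\le\norm b$, while
the solution $x^\star$ satisfies $\norm{b-x^\star}\le\norm E\norm{x^\star}$. So
every such round, however long, multiplies the Euclidean error by at most
$2\theta$. The logarithm in Lemma~\ref{lem:hold} is necessary. In a single pass,
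$(HEw)(T)$ is the lower triangular part of $E$ applied to $b$, and that part can
have norm of order $\norm E\log n$ \cite{kp}.

\section{Proof of the Net-Change Law}\label{app:law}

\subsection{Tools}

We use the inequalities of Khintchine, Hoeffding and Sudakov--Fernique and
Gaussian concentration \cite{versh}, together with three further facts. Here
$c_0>0$ is an absolute constant. Note that $\eps\le\kappa$ forces $d$ to be large.

\paragraph{(F1) Concentration \cite{ledoux}.}
If $\Phi$ is an $L$-Lipschitz function of any number of independent uniform unit
vectors in $\R^d$, then $\PR(|\Phi-\EXP\Phi|>t)\le2\exp(-c_0dt^2/L^2)$.

\paragraph{(F2) Bilinear forms.}
Say that a random vector $U$ has proxy $s$ if
$\EXP e^{\ip zU}\le e^{s\norm z^2/2}$ for all $z$. A uniform unit vector has
proxy $1/d$. If $U,U'$ are independent with proxies $s,s'$, and
$ss'\norm X^2<1$, then
\[
\EXP\exp(U^\top XU')\le\det(I-ss'XX^\top)^{-1/2}
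\le\exp\frac{ss'\norm X_F^2}{2(1-ss'\norm X^2)} .
\]
Indeed, for a standard Gaussian vector $\zeta$, the left side is at most
$\EXP e^{s\norm{XU'}^2/2}=\EXP e^{\sqrt s\,\zeta^\top XU'}
\le\EXP e^{ss'\norm{X^\top\zeta}^2/2}$. In particular, for a unit vector
$z\in\R^{d^2}$, the variable $d\ip{k\otimes v}{z}$ has a sub-exponential
($\psi_1$) norm bounded by an absolute constant. Its second moment is $1$.

\paragraph{(F3) Covariance bound \cite[Theorem 1, square case]{alpt}.}
Let $X_1,\dots,X_D\in\R^D$ be independent with $\norm{X_i}\le2\sqrt D$ and
$\norm{\ip{X_i}z}_{\psi_1}\le\psi$ for all unit $z$. Then
$\norm{\sum_iX_iX_i^\top}\le C_\psi D$ with probability at least
$1-2e^{-c_0\sqrt D}$.

\subsection{Two lemmas on moments}

\begin{lemmaA}[Gram matrix]\label{lem:gram}
If $\eps\le\kappa$, then $\mu_q\le C_1(\eps+\sqrt{q/d})$ for $1\le q\le d$, where
$C_1$ depends only on $\Delta$.
\end{lemmaA}

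\begin{proof}
\emph{Independent features.} Let $D=\lceil\eps^2d^2\rceil\ge n$, and let $\Pi$ be
a fixed orthogonal projection of rank $D$ on $\R^{d^2}$. Let $b_1,\dots,b_D$ be
independent copies of $k\otimes v$. Since $\EXP\norm{\Pi b_i}^2=D/d^2$, (F1)
gives $\norm{\Pi b_i}\le2\sqrt D/d$ except with probability
$2e^{-c_0d^{1/3}/2}$. Apply (F3) to the vectors $d\,\Pi b_i$, replaced by $0$
when this bound fails. The sum below always has norm at most $D$, so the
exceptional events are negligible and
\begin{equation}\label{eq:proj}
\EXP\Big\lVert\sum_{i\le D}\Pi b_ib_i^\top\Pi\Big\rVert\le C\eps^2 .
\end{equation}

\emph{Decoupling.} Write $E=E'+E''$, where $E'$ holds the entries of facts that
share a token. Each row of $E'$ has at most $2\Delta$ nonzero entries, each an
inner product of two independent unit vectors. So
$\EXP\norm{E'}\le C\sqrt{\log d/d}\le C\eps$.

Color each token red or blue at random. Let $A_{\mathrm r}$ keep the rows of $A$
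whose two tokens are red, with the other rows set to zero, and define
$A_{\mathrm b}$ likewise. Then $E''$ is $16$ times the average of
$A_{\mathrm r}A_{\mathrm b}^\top$ over colorings. For a fixed coloring the two
matrices are independent. Choose $\Pi$ as a function of $A_{\mathrm b}$ so that
its range contains the rows of $A_{\mathrm b}$. By K\H{o}nig's edge-coloring
theorem, the red facts split into $\Delta$ classes of token-disjoint facts. Hence
\eqref{eq:proj} gives $\EXP\norm{A_{\mathrm r}\Pi}^2\le C\eps^2$. Also
$\norm{A_{\mathrm r}A_{\mathrm b}^\top}\le\norm{A_{\mathrm r}\Pi}
(1+\norm E)^{1/2}$. By Cauchy--Schwarz, $\mu_1\le C\eps\sqrt{1+\mu_1}$, and so
$\mu_1\le C\eps$.

\emph{Higher moments.} Let $\Phi$ be the largest distance from $1$ of the $n$
singular values of $A$. It is $\sqrt{2\Delta}$-Lipschitz in the embeddings, and
$\Phi\le\norm E\le2\Phi+\Phi^2$. By (F1),
$\norm\Phi_{L^{2q}}\le C(\eps+\sqrt{q/d})$, which proves the claim.
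\end{proof}

We set $\cG=\{\norm E\le2e^3C_1\eps\}$. On this event $\norm E\le1/2$. Markov's
inequality with $q=d^{1/3}$ gives
\begin{equation}\label{eq:good}
\PR(\cG^c)\le e^{-3d^{1/3}} .
\end{equation}
Fix a history, a set $B$ of facts and signs $\sigma_i\in\{\pm1\}$ for $i\in B$.
For a path $f$ and $m\ge1$ put
\[
Z_m(f)=\sum_{i\in B}\sigma_i\,\big((I-H)E(HE)^{m-1}f\big)_i(T).
\]

\begin{lemmaA}[A majorant that does not depend on the history]\label{lem:major}
Let $f$ be a nonrandom path with entries in $[0,1]$, and let $q\ge|B|$ be even.
Then
\[
\norm{Z_m(f)}_{L^q}\le\norm{\one_B^\top E^m\one}_{L^q}
\le2\sqrt{\Delta q|B|}\;\mu_{qm}^m .
\]
\end{lemmaA}

\begin{proof}
Unfolding the operators gives
\[
Z_m(f)=\sum_{i\in B}\sum_{j_1,\dots,j_m}
E_{ij_1}E_{j_1j_2}\cdots E_{j_{m-1}j_m}\;
\sigma_i\big(f_{j_m}(\phi(T))-f_{j_m}(\phi(\tau_i(T)))\big),
\]
where $\phi=\tau_{j_{m-1}}\circ\dots\circ\tau_{j_1}$. The coefficient of each
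product is nonrandom and lies in $[-1,1]$.

Any product of entries of $E$ is a sum of monomials in the coordinates of the
embeddings. A monomial has mean zero if some exponent is odd, and it is
nonnegative otherwise. So every product of entries of $E$ has nonnegative mean.
In the expansion of $\EXP Z_m(f)^q$ we may thus bound all coefficients by $1$.
This is the first inequality.

For the second, multiply each key embedding by an independent random sign. This
preserves the law of the embeddings and replaces $E$ by $\Xi E\Xi$, where the
diagonal matrix $\Xi$ holds the sign of the key of each fact. Thus
$\one_B^\top E^m\one$ has the law of $\ip z{\Xi\one}$ with $z=E^m\Xi\one_B$.
Condition on the embeddings and on the signs of the keys used in $B$. Then $z$ is
fixed and $\norm z\le\norm E^m\sqrt{|B|}$. At most $\Delta|B|\le\Delta q$ facts
use these keys, and they contribute at most $\sqrt{\Delta q}\,\norm z$. The rest
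is a sum of independent signs whose coefficient vector has norm at most
$\sqrt\Delta\,\norm z$. By Khintchine's inequality its $L^q$ norm is also at most
$\sqrt{\Delta q}\,\norm z$. Now take the $L^q$ norm over the embeddings.
\end{proof}

\subsection{Summing the expansion}

\begin{propositionA}\label{prop:block}
Under the hypotheses of Theorem~\ref{thm:law}, let $q$ be even with
$1\le|B|\le q\le d^{1/3}$. With probability at least $1-e^{-2q}$,
\[
\Big|\sum_{i\in B}\sigma_i\big(y_i-w_i(T)\big)\Big|\le C\eps\sqrt{q|B|}
\qquad\text{and}\qquad
\Big|\sum_{i\in B}\sigma_iR_i\Big|\le C\eps^2\sqrt{q|B|}.
\]
\end{propositionA}

\begin{proof}
Choose $\delta\in(0,1]$ with $C_1\sqrt\delta\le1/8$, and then $\kappa$ small in
terms of $\delta$ and $C_1$. Lemma~\ref{lem:gram} gives $\mu_s\le1/4$ for
$s\le\delta d$. Put $m_0=\lfloor\delta d^{2/3}\rfloor$ and
$M=\lfloor\delta d/2\rfloor$. Iterating \eqref{eq:rec} gives the exact identity
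\begin{align*}
\sum_{i\in B}\sigma_i\big(y_i-w_i(T)\big)
&=\sum_{m=1}^{m_0}(-1)^{m-1}Z_m(w)+Z',\\
Z'&=\sum_{m_0<m<M}(-1)^{m-1}Z_m(w)+(-1)^{M-1}Z_M(x).
\end{align*}
The term $m=1$ is the net-change term of \eqref{eq:law}. Omitting it leaves
$\sum_{i\in B}\sigma_iR_i$.

\emph{Low orders.} For $m\le m_0$ we have $qm\le\delta d$. Since
$q\le\eps^2d$, we get $\mu_{qm}\le\min\{1/4,\,2C_1\eps\sqrt m\}$. For
$l\in\{1,2\}$, Lemma~\ref{lem:major} therefore gives
\begin{equation}\label{eq:low}
\sum_{m=l}^{m_0}\norm{Z_m(w)}_{L^q}
\le C\sqrt{q|B|}\sum_{m\ge l}(2C_1\eps\sqrt m)^l\,4^{l-m}
\le C\eps^l\sqrt{q|B|}.
\end{equation}

\emph{High orders.} Apply Lemma~\ref{lem:major} with exponent $2$ to each
$i\in B$ separately. This gives $\norm{Z_m(f)}_{L^2}\le Cn4^{-m}$ for $m\le M$
and every path $f$ as in that lemma. It remains to bound $Z_M(x)$, in which the
path $x$ is random.

Suppose first that $T\le e^{\kappa d}$. Let $e_{j,s}$ be the path with a single
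entry $1$, in coordinate $j$ at time $s$. Then
$Z_M(x)=\sum_{j,s}x_j(s)Z_M(e_{j,s})$. On $\cG$, Lemma~\ref{lem:rec} gives
$\norm{x(s)}^2\le2\norm{S_s}_F^2\le2T$. Hence
\[
\norm{1_\cG Z_M(x)}_{L^2}\le\sqrt{2T}\cdot nT\cdot Cn4^{-M}.
\]
Suppose instead that $n\le\kappa d^{3/2}/\log d$. On $\cG$ we have
$\theta\le C\eps\log d$, so $\theta\le1/4$ and $4n\theta^2\le M/10$. Then
$Z_M(x)=\sum_{m\ge M}(-1)^{m-M}Z_m(w)$, and Lemma~\ref{lem:deep} bounds this by
$Cn2^{-M}e^{M/10}$. In both cases the bound is exponentially small in $d$, and so
\begin{equation}\label{eq:high}
\norm{1_\cG Z'}_{L^2}\le e^{-\sqrt d}.
\end{equation}

\emph{Conclusion.} By Markov's inequality, each of the two low-order sums exceeds
$e^3$ times its bound \eqref{eq:low} with probability at most $e^{-3q}$. By
\eqref{eq:good} and \eqref{eq:high}, $\PR(|Z'|>\eps^2)\le2e^{-3d^{1/3}}$. The
total is at most $4e^{-3q}\le e^{-2q}$.
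\end{proof}

\paragraph{Proof of Theorem~\ref{thm:law}.}
If $p$ is not a fact, add it as a fact that is never addressed. This increases
$n$ and $\Delta$ by at most one and affects only the constants. The tail bounds
are Proposition~\ref{prop:block} with $B=\{p\}$ and $q=2\lceil u\rceil$.

For the last claim, \eqref{eq:low} and \eqref{eq:high} with $B=\{i\}$ and $q=2$
give $\EXP[1_\cG(y_i-w_i(T))^2]\le C\eps^2$. At time $T$ we have
$G(x-w)=(y-w)-Ew$. On $\cG$, therefore,
\[
\norm{S_T-\Stab}_F^2=(x-w)^\top G(x-w)\le2\norm{G(x-w)}^2
\le4\norm{y-w}^2+C\eps^2n .
\]
Taking expectations finishes the proof. \qed

\paragraph{Gates.}
Consider $S_t=f_tS_{t-1}-\beta_t(f_tv_{i_t}^\top S_{t-1}k_{i_t}-c_t)
v_{i_t}k_{i_t}^\top$ with fixed gates $\beta_t,f_t\in[0,1]$. The matrix $S_T$ is
affine in each gate separately. It therefore equals its average when the gates
are replaced by independent Bernoulli variables with these means. Each outcome is
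an ordinary history: discard all steps before the last one with $f_t=0$, and skip
those with $\beta_t=0$. The norm bounds \eqref{eq:low} and \eqref{eq:high} and
the mean-square bound survive averaging. So Theorem~\ref{thm:law} holds with the
table and the net change replaced by their averages.

\subsection{Proof of Theorem~\ref{thm:worst}\,(iii)}

Let $e_1,\dots,e_n$ be the Gram--Schmidt basis of $a_1,\dots,a_n$. On $\cG$ we
have $\ip{a_j}{e_j}\ge1/2$. Define
\[
\rho_j=\tfrac12\Big(1+\sum_{l<j}|\ip{a_j}{e_l}|\,\rho_l\Big),
\qquad
Q_j=\Big\{\sum_{l\le j}t_le_l:\ |t_l|\le\rho_l\Big\}.
\]
Allow targets in $[-1,1]$ for the moment. We claim that on $\cG$ every point of
$Q_j$ is a limit of memories produced with the facts $1,\dots,j$.

Argue by induction from $Q_0=\{0\}$. Given $z\in Q_{j-1}$ and $|t|\le\rho_j$,
choose $z'\in Q_{j-1}$ and $c\in[-1,1]$ with $(c-\ip{a_j}{z'})\ip{a_j}{e_j}=t$.
Steer towards $z'$ and write fact $j$ with target $c$. The $e_j$-coordinate is
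now arbitrarily close to $t$. Steps on earlier facts neither read nor change this
coordinate. Cycling through them with target $0$ drives the remaining component
to $0$. We then steer that component towards $z$. All steps are non-expansive, so
the approximation errors do not grow. This proves the claim.

Given $a_1,\dots,a_{j-1}$, each variable $d|\ip{a_j}{e_l}|$ with $l<j$ has second
moment $1$ and bounded fourth moment by (F2). Its mean is thus at least an
absolute constant $c_1>0$. The average of these variables with weights
proportional to $\rho_l$ has mean at least $c_1$ and second moment at most $1$.
By the Paley--Zygmund inequality it is at least $c_1/2$ with probability at least
$c_1^2/4$. In that case
$\sum_{l\le j}\rho_l\ge(1+c_1/(4d))\sum_{l<j}\rho_l$. By Azuma's inequality,
$\sum_{l\le n}\rho_l\ge\frac12e^{\kappa n/d}$ with probability tending to $1$. A
corner of $Q_n$ then has norm at least $e^{\kappa n/d}/(2\sqrt n)$. Finally, the
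memory is linear in the targets. Splitting them into positive and negative parts
returns to targets in $[0,1]$ and loses at most a factor $2$. \qed

\section{Proofs of the Capacity Theorems}\label{app:cap}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Here $\eps^2=n/d^2\sim1/(\gamma\log n)$, and there are at most $n^2$ pairs.
Theorem~\ref{thm:law} with $u=3\log n$ shows that, with high probability,
\begin{equation}\label{eq:first}
y_p=w_p(T)+\ip{g_p}{u_p}+o(1)\quad\text{uniformly in }p,
\end{equation}
where $u_p=w(T)-w(\tau_p(T))\in[-1,1]^n$ is nonrandom. Let $\mathcal D$ be the
event that all inner products of distinct key embeddings, and of distinct value
embeddings, are at most $d^{-1/3}$ in absolute value. Then
$\PR(\mathcal D)\to1$.

\paragraph{A tail bound for crosstalk.}
Let $p\ne p'$ have the same key. Let $u,u'\in[-1,1]^n$ be nonrandom with
$\norm u^2+\norm{u'}^2\le F$, where $F/d\to\infty$. For fixed $t>0$ we claim that
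\begin{equation}\label{eq:tail}
\PR\big(\mathcal D,\ \ip{g_{p'}}{u'}-\ip{g_p}{u}\ge t\big)
\le\exp\big(-(1-o(1))\,t^2d^2/(2F)\big).
\end{equation}
On $\mathcal D$, the at most $3\Delta$ facts that share a token with $p$ or $p'$
contribute $o(1)$. Condition on $k_p,v_p,v_{p'}$ with
$|\ip{v_p}{v_{p'}}|\le d^{-1/3}$. The remaining sum has the form $U^\top XU'$.
Here $U$ lists the inner products of $k_p$ with the other keys and has proxy
$s=1/d$. The vector $U'$ lists those of $v_p$ and $v_{p'}$ with the other values
and has proxy $s'=(1+d^{-1/3})/d$. The matrix $X$ satisfies $\norm X_F^2\le F$
and $\norm X\le2\Delta$. Apply (F2) to $\lambda X$ with $\lambda=t/(ss'F)$. Since
$ss'\norm{\lambda X}^2=O(d^2/F^2)\to0$, Markov's inequality gives
\eqref{eq:tail}.

\paragraph{Success.}
Fix $t<1$. By \eqref{eq:first}, a failure requires
$\ip{g_{p'}}{u_{p'}}-\ip{g_p}{u_p}\ge t$ for one of at most $n^2$ couples of a
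live $p$ and a competitor $p'$. In general $F=2n$ is allowed, and the union bound
gives $n^{2-t^2\gamma/4+o(1)}$. For a settled history $u_p=0$, so $F=n$ is
allowed, and it gives $n^{2-t^2\gamma/2+o(1)}$. For $t$ close to $1$ these bounds
tend to $0$ when $\gamma>8$ and $\gamma>4$, respectively.

\paragraph{Failure: common setup.}
Let $\Delta=1$ and $w(T)=\one$. Put $m=\lfloor n/\log n\rfloor$,
$I=\{1,\dots,m\}$, $J=\{m+1,\dots,2m\}$, and
\[
Y=\sum_{l>2m}v_lk_l^\top,\qquad z_i=Yk_i,\qquad
\eta_i=\sum_{l>2m}E_{il}\,u_{i,l}\qquad(i\in I).
\]
By \eqref{eq:tail} with $F=2m$, the facts in $I\cup J$ contribute $o(1)$ to all
the inner products in \eqref{eq:first}. Uniformly in $i\in I$ and $j\in J$,
therefore,
\[
y_i=1+\eta_i+o(1),\qquad v_j^\top S_Tk_i=\ip{v_j}{z_i}+o(1).
\]
On $\cG$ we have $\norm Y_F^2=(1+o(1))n$. In the expansion of
$\EXP\operatorname{tr}(Y^\top Y)^2$ only terms with paired indices survive, and
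they sum to at most $n+3n^2/d$. Hence $\norm Y\le\sqrt n\,d^{-1/5}$ with high
probability. Given $Y$, (F1) then shows that, uniformly in distinct
$i,i'\in I$,
\begin{equation}\label{eq:z}
\norm{z_i}^2=(1+o(1))\,n/d,\qquad\norm{z_i-z_{i'}}^2=(2+o(1))\,n/d .
\end{equation}
Write $v_l=\zeta_l/\norm{\zeta_l}$ with independent standard Gaussian vectors.
With high probability $\norm{\zeta_l}=(1+o(1))\sqrt d$ for all $l$.

\paragraph{One pass with $\gamma<8$.}
Number the facts in the order in which they are written. Then
$\eta_i=\ip{v_i}{z_i}$. Given the $z_i$, the variables
$\ip{\zeta_i}{z_i}/\sqrt d$ are independent centered Gaussians of variance
$(1+o(1))\eps^2$. So
$\min_i\eta_i=-(1+o(1))\eps\sqrt{2\log m}\to-\sqrt{2/\gamma}$ in probability. The
minimizer $i$ and its vector $z_i$ are independent of $(v_j)_{j\in J}$, so
likewise $\max_{j\in J}\ip{v_j}{z_i}\to\sqrt{2/\gamma}$. Since
$2\sqrt{2/\gamma}>1$, fact $i$ is not recalled.

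\paragraph{Any history with $\gamma<4$.}
Given the facts $l>2m$, the $\eta_i$ are independent and symmetric. Hence
$I'=\{i\in I:\eta_i\le0\}$ has at least $m/3$ elements with high probability.
Condition on everything except $(\zeta_j)_{j\in J}$. By \eqref{eq:z}, the
Gaussian family $\ip{\zeta_j}{z_i}/\sqrt d$, indexed by $I'\times J$, has
variances $(1+o(1))\eps^2$ and pairwise squared distances $(2+o(1))\eps^2$. By
the Sudakov--Fernique inequality and Gaussian concentration, its maximum is at
least $(1-o(1))\eps\sqrt{4\log n}\to2/\sqrt\gamma>1$. So some fact in $I'$ is not
recalled. \qed

\subsection{Proof of Theorem~\ref{thm:dict}}

By Hoeffding's inequality, a Hamming ball of radius $r/4$ covers at most a
fraction $e^{-r/8}\le1/V$ of the cube. The code can thus be chosen greedily.
There are $n=Nr$ facts with $\Delta=1$, and $r\le d^{1/3}$ for large $d$. With a
sufficiently small $\kappa$ in the statement, the history is admissible and
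$C\eps<1/8$ for the constant of Proposition~\ref{prop:block}.

Let $B$ be the set of facts of one dictionary key. Apply that proposition with
$q=r$ to all $2^r$ sign vectors. Except with probability $2^re^{-2r}\le e^{-r}$,
\[
\sum_{i\in B}|y_i-w_i(T)|\le C\eps r<r/8 .
\]
The nearest codeword is then the one assigned last. A union bound over the keys
gives failure probability at most $Ne^{-r}\le(NV)^{-7}$. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}

\paragraph{Part (i).}
By scaling, let $c=1$. Put $\rho=\min(\beta,2-\beta)=1-|1-\beta|$. Apply
\eqref{eq:good} with each pair added to the facts in turn. Except with
probability $1/(2d)$, we get $\norm E\le C\eps\le1/2$ and $\norm{g_p}\le C\eps$
for all pairs $p$. We work on this event.

The vector $A^\top G^{-1}\one$ is fixed by every update. Let $W$ be the product
of the factors $I-\beta a_{i_t}a_{i_t}^\top$ along the text. Then
$\vecop S_T=(I-W)A^\top G^{-1}\one$, and
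\[
y_p=\ip{z_p}{\one},\qquad z_p=G^{-1}A(I-W^\top)a_p,\qquad
\norm{G^{-1}A}\le\sqrt2 .
\]
Suppose $p$ is not a fact. The contraction $W^\top$ fixes $\ker A$ pointwise, and
the component of $a_p$ orthogonal to $\ker A$ has norm at most
$\sqrt2\norm{g_p}$. So $\norm{z_p}\le4\norm{g_p}\le C\eps$.

Now let $p=i$ be a fact that occurs $m\ge1$ times. Let $b$ be the component of
$a_i$ orthogonal to all other facts, so that
$\norm{a_i-b}\le\sqrt2\norm{g_i}$. The factors of the other facts fix $b$. The
factor of $i$ maps $b$ to $(1-\beta)b+\beta(b-\ip{a_i}ba_i)$, and
$\norm{b-\ip{a_i}ba_i}\le\norm{a_i-b}$. Summing a geometric series gives
$\norm{W^\top b-(1-\beta)^mb}\le C\eps/\rho$. Since $G^{-1}Aa_i=\one_{\{i\}}$, it
follows that
\[
\norm{z_i-(1-(1-\beta)^m)\one_{\{i\}}}\le C\eps/\rho,
\qquad 1-(1-\beta)^m\ge\rho .
\]

Multiply the keys by independent signs $\xi_j$. This preserves the law of the
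embeddings, our event and the matrix $W$. If $p$ has the key of fact $i$, its
score becomes $z_{p,i}+\xi_i\sum_{j\ne i}\xi_jz_{p,j}$. Apply Hoeffding's
inequality to all pairs. Except with probability $1/(2d)$, all facts score at
least $\rho-C\eps\sqrt{\log d}/\rho$, and all other pairs score at most
$C\eps\sqrt{\log d}/\rho$. The hypothesis $\eps^2\log d\le\kappa\rho^4$ separates
the two.

\paragraph{Part (ii).}
The stabilizer of $(k,v)$ is $O(d-1)\times O(d-1)$. Under it, the matrix space
splits into four absolutely irreducible and pairwise inequivalent parts. With
$P=vv^\top$ and $Q=kk^\top$, Schur's lemma gives $B_{k,v}=b\,vk^\top$ with $b>0$,
and
\[
L_{k,v}(S)=\lambda_1PSQ+\lambda_2(I-P)SQ+\lambda_3PS(I-Q)
+\lambda_4(I-P)S(I-Q).
\]
By equivariance the coefficients do not depend on $(k,v)$. If
$\lambda_2=\lambda_3=\lambda_4=1>\lambda_1$, the memory is a Kronecker Delta
Rule. In each remaining case we construct texts along which $S_T$, suitably
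rescaled, converges almost surely to a matrix $S_\infty$. This limit will be
independent of fact $1$ and nonzero with probability at least $1/2$.

If all $\lambda_j$ equal $1$, write every fact once and then repeat fact $2$. In
this case $S_T/T\to b\,v_2k_2^\top$.

Otherwise one of $\lambda_2,\lambda_3,\lambda_4$ is below $1$. A given nonzero
matrix is then almost surely not fixed by $L_{k,v}$. So each new fact almost
surely lowers the dimension of the common fixed space, as long as that space is
nonzero. If $\lambda_4<1$, the dimension is at most $2d-1$ after one fact. If
$\lambda_2<1$, a fixed matrix satisfies $Sk\in\R v$, so the dimension is at most
$d$ after $d$ facts. The case $\lambda_3<1$ is its transpose. Hence the facts
$2,\dots,n$, of which there are at least $2d$, almost surely have no common
nonzero fixed matrix.

Each $L_{k,v}$ is symmetric with spectrum in $(-1,1]$, so it strictly shortens
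every matrix that it does not fix. One cycle through the facts $2,\dots,n$ is
therefore a strict contraction. Write fact $1$ once and then repeat this cycle.
The memory converges to a limit $S'$ that does not involve fact $1$. Appending
fact $2$ once more gives the limit $L_{k_2,v_2}(S')+b\,v_2k_2^\top$. The two
limits cannot both vanish, so one of them is nonzero with probability at least
$1/2$. We take that one as $S_\infty$.

Given the facts $2,\dots,n$ and $S_\infty\ne0$, the number
$(v_2-v_1)^\top S_\infty k_1$ is almost surely nonzero and changes sign with
$k_1$. It is thus positive with overall probability at least $1/4$. On that
event, fact $1$ is not recalled by any sufficiently long text of the sequence. By
Fatou's lemma, some text fails with probability at least $1/5$. \qed

\end{document}
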